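# Synchronization of fast-sampled unicycle robots below the connectivity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ unicycle robots that start at independent uniform positions in the unit square and average their speeds and orientations over a radius $r_n$, using the sampled-data law of Liu, Wang, Wang, Dong and Hu. We ask how many robots are lost when the initial neighbor graph is disconnected. Put $\lambda=\pi nr_n^2$, so that the connectivity threshold is $\lambda=\log n$. Suppose that $\lambda\le2\log n$ and that the maximum speed times the dwell time is at most $n^{-3}$. Then synchronization from all initial orientations and positive speeds has the sharp threshold $\lambda=\log n-\log\log n$. For uniformly random orientations and speeds, and
$$\lambda=\log n-\tfrac53\log\log n+2\log\log\log n+b$$
with $b$ fixed, the number of lost robots is asymptotically Poisson with mean $6^{-2/3}\pi^{-1/6}\Gamma(4/3)e^{-b/2}$. Finally, if $\lambda$ is a constant above the percolation threshold and the maximum speed times the dwell time is superexponentially small, then with high probability only $O(\sqrt n\log n)$ robots are lost.

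## 1 Introduction

Robots with a limited sensing range can agree on a common velocity by repeated local averaging. Classical results guarantee agreement when the neighbor graphs are jointly connected over time (Jadbabaie, Lin, & Morse, 2003; Moreau, 2005). These graphs depend on the motion, so one would prefer conditions on the system parameters. Tang and Guo (2007) and Liu and Guo (2009) obtained such conditions for Vicsek-type models with random initial states.

Liu, Wang, Wang, Dong and Hu (2016) carried this approach over to unicycles with sampled-data control. They proved synchronization for radii $(\log n/n)^{1/6}\ll r_n\ll1$ and a suitably short dwell time. They also argued informally that the initial graph has to be connected. By Penrose (1997), it is connected with high probability exactly when $\lambda-\log n\to\infty$, where $\lambda=\pi nr_n^2$.

The closest results on the smallest radius are those of Chen, Liu and Guo (2012) and Chen and Liu (2019), for related discrete-time models. They show that, in the plane, slow agents synchronize from all initial velocities at a critical value $\lambda=(1+o(1))\log n$. Their sufficient conditions make the initial graph connected. Their counterexamples send an isolated group outward from the boundary, an idea that we reuse. Recently, Chen (2026) determined the final clusters of a one-dimensional model in a regime where no new edge can form.

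In this paper we ask how many robots are lost when the initial graph is disconnected. Here new edges are essential. An isolated robot in the interior is surrounded and cannot get away. An isolated robot on the boundary has a narrow exit, which it may miss. The main contributions are as follows, where (i) and (ii) assume $\lambda\le2\log n$ and $v_n\tau_n\le n^{-3}$, with $v_n$ the maximum speed and $\tau_n$ the dwell time.

(i) Synchronization from all initial orientations and positive speeds has the sharp threshold $\lambda=\log n-\log\log n$, with an explicit limiting probability. Thus initial connectivity is not necessary, even for the worst initial velocities.

(ii) For the random initial states of Liu et al. (2016), a Poisson law for the number of lost robots holds in the lower window $\lambda=\log n-\frac53\log\log n+2\log\log\log n+O(1)$. Above this window the system synchronizes with high probability. We do not treat random velocities below the window.

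(iii) If $\lambda$ is a constant above the percolation threshold and $v_n\tau_n\le(2n)^{-n-4}$, then with high probability all but $O(\sqrt n\log n)$ robots synchronize.

Our radii are much smaller than those of Liu et al. (2016), but we require shorter dwell times than they do.

Section 2 treats arbitrary initial velocities and proves (i) and (iii). Section 3 proves (ii), and Section 4 concludes. The estimates for the initial graph are proved in the appendices.

*Notations:* We identify $\mathbb R^2$ with $\mathbb C$ and write $B(x,r)$ for an open disc. The positive constants $c,C$ may change from line to line, $a\asymp b$ means $cb\le a\le Cb$, and $n$ is always large. The symbol $o_*$ denotes a quantity bounded by $n^{-c}$. "W.h.p." means with probability tending to one.

## 2 Synchronization from Arbitrary Velocities

### 2.1 Problem Formulation

Write $r=r_n$ and $\varepsilon=v_n\tau_n>0$. We measure time in units of $\tau_n$ and speed in units of $v_n$. Robot $i$ has position $X_i$ and state $w_i=(u_i,\theta_i)\in(0,1]\times[-\pi,\pi)$, consisting of its speed and orientation. Its neighbor set $\mathcal N_i(k)=\{j:|X_i(k)-X_j(k)|<r\}$ contains $i$ and has $d_i(k)$ elements. These sets define the graph $G(k)$.

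With $f(u,\theta)=ue^{\mathrm i\theta}$, the leaderless closed loop of Liu et al. (2016) is
$$\dot X_i=\varepsilon f(w_i),\qquad w_i(k+1)=\frac1{d_i(k)}\sum_{j\in\mathcal N_i(k)}w_j(k),\tag{1}$$
where $w_i$ is linear between integer times. The *number of lost robots* is $n$ minus the size of the largest set of robots whose states have a common limit. The system *synchronizes* if this number is zero.

**Assumption 1.** The initial positions are independent and uniform in $[0,1]^2$.

Most of the analysis concerns the range
$$\log n-\tfrac53\log\log n\le\lambda\le2\log n,\qquad \varepsilon\le n^{-3}.\tag{2}$$
Put $\delta=n^{-7/4}$. A *border robot* is one that is isolated in $G(0)$, lies within $r\lambda^{-0.9}$ of the boundary, and is at least $\lambda^{-3}$ from the corners.

**Lemma 1.** *Under Assumption 1 and (2), the following hold w.h.p. at time $0$.*

*(a) Apart from one component $\mathcal G$, there are at most $\lambda^{7/4}$ components, called fragments. Each has at most two robots and diameter at most $2r\lambda^{-0.9}$. They are at least $\lambda^{-3}$ from each other and from the corners. Each is a border robot or is farther than $10r$ from the boundary.*

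*(b) Let $A_F$ be the position of a robot of the fragment $F$. Call a disc of radius $r/100$ a probe if it lies in the square and in $B(A_F,\lambda^{20}r)\setminus B(A_F,1.01r)$. Every probe contains at least $c\lambda$ robots of $\mathcal G$.*

*(c) Every disc of radius $r$ contains at most $C\lambda$ robots. No distance between two robots is within $\delta$ of $r$. No point is within $\delta$ of three of the circles $\partial B(X_j(0),r)$.*

Let $P$ be the averaging matrix of $\mathcal G$ at time $0$. Put
$$d_x=d_x(0),\qquad D=\sum_{x\in\mathcal G}d_x\asymp n\lambda,\qquad q_t(x,y)=\frac{P^t(x,y)}{d_y}-\frac1D.$$
Let $W_F$ be the set of robots of $\mathcal G$ starting in $B(A_F,10r)$, and let $K_{FF'}(t)=\max_{x\in W_F,\,y\in W_{F'}}|q_t(x,y)|$.

**Lemma 2.** *Under the same conditions, w.h.p. $|q_t(x,y)|\le e^{-cr^2t}$ for all $x,y\in\mathcal G$ and $t\ge0$, and for all fragments $F$ and $F'\ne F$,*
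$$\sum_tK_{FF}(t)\le\frac C\lambda,\qquad \sum_tK_{FF'}(t)\le\frac{C\log\lambda}{\lambda^2},\qquad \sup_tK_{FF'}(t)\le\frac{\lambda^C}n.$$

These lemmas are proved in Appendices A and B. We work on the event that their conclusions hold.

### 2.2 Main Results

We first show that $\mathcal G$ moves almost rigidly, however often the fragments attach to it and detach from it.

A *contact* is an edge between a fragment and $\mathcal G$. An instant $k$ is *regular* if:

- $G(k)$ consists of $G(0)$ and some contacts;
- the contacts of each fragment $F$ go to robots starting in $B(A_F,5r)$;
- each robot of a fragment has at most two contacts.

Let $k_*\le\infty$ be the first irregular instant, and put $k_0=\lceil n^{9/8}\rceil$. Since $2\varepsilon k_0<\delta$, we have $G(k)=G(0)$ for $k\le k_0$.

Let $z$ be $w$, or any other solution of the averaging equation in (1) along the same graphs, with $|z_i(0)|\le10$. Define
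$$\bar z=\frac1D\sum_{x\in\mathcal G}d_xz_x,\qquad \omega_F=\max_{x\in W_F}|z_x-\bar z|,\qquad H_F=\sum_{i\in F}|z_i-\bar z|.$$
We use the moving frame $Y_i(t)=X_i(t)-\varepsilon\int_0^tf(\bar w)$.

**Lemma 3.** *For all initial states, the following hold up to time $k_*$.*

*(a) We have $|\bar z-\bar z(0)|\le n^{-1/2}$, and $|Y_x-X_x(0)|\le\delta/10$ for $x\in\mathcal G$. For $i\in F$, the path $Y_i$ has total length $O(\varepsilon)$ over the steps at which $F$ has a contact. Moreover $|Y_i-X_x(0)|>r-\delta$ for all $x\in\mathcal G$.*

*(b) If $k_*<\infty$, then at time $k_*$ some border robot with $|Y_i-X_i(0)|>3r$ has a neighbor other than itself.*

*(c) If $k_*=\infty$, then all states converge, and all robots with bounded $Y_i$ have the same limit.*

*(d) If $F$ has no contact during the $k_0$ instants preceding $k_1\ge k_0$, then $\omega_F(k_1)\le n^{-1/3}$ and*
$$\Big(\sum_{k\ge k_1}\omega_F(k)^2\Big)^{1/2}\le\frac C\lambda H_F(k_1)+n^{-1/3}.$$

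**Proof.** For $k<k_*$ and $x\in\mathcal G$, we have $d_xz_x(k+1)=d_x(Pz(k))_x+\rho_x(k)$, where
$$\rho_x(k)=\frac{d_x}{d_x(k)}\sum_{i\in\mathcal N_x(k)\setminus\mathcal G}\big(z_i(k)-(Pz(k))_x\big).$$
Hence $\Delta\bar z(k):=\bar z(k+1)-\bar z(k)=D^{-1}\sum_y\rho_y(k)$, and
$$z_x(k)-\bar z(k)=\sum_yq_k(x,y)d_yz_y(0)+\sum_{s<k}\sum_yq_{k-1-s}(x,y)\rho_y(s).\tag{3}$$
By Lemma 2, the absolute values of the first term sum to at most $n^{-10}$ over $k\ge k_0$.

Put $Q_F=\sum_{y\in W_F}|\rho_y|$. If $F$ has a contact at time $k$, then
$$Q_F(k)\le C\big(H_F(k)+\omega_F(k)\big),\qquad H_F(k+1)\le\tfrac56H_F(k)+2\omega_F(k)+2|\Delta\bar z(k)|.\tag{4}$$
The factor $\frac56=\frac12+\frac13$ comes from the worst case, a pair with one contact. If $F$ has no contact, then $Q_F(k)=0$ and $H_F(k+1)\le H_F(k)+2|\Delta\bar z(k)|$.

Sum from $k_0$ to any finite time before $k_*$, and let $Q=\max_F\sum_kQ_F(k)$. These inequalities, together with (3) and Lemma 2, give
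$$Q\le C\Big(1+\max_F\sum_k\omega_F+\sum_k|\Delta\bar z|\Big),$$
$$\sum_k\omega_F\le n^{-10}+C\lambda^{-1/4}(\log\lambda)Q,\qquad \sum_k|\Delta\bar z|\le\frac{\lambda^{7/4}Q}D.$$
Therefore $Q\le C$. In particular, $H_F(k)+H_F(k+1)$ has a bounded sum over the contact instants of $F$. By (3), also
$$\sum_{k\ge k_0}|z_x(k)-\bar z(k)|\le C\lambda^{7/4}r^{-2}\qquad(x\in\mathcal G).$$

Thus $Y_x$ moves by at most $C\varepsilon(k_0+\lambda^2r^{-2})\le\delta/10$. A robot $i\in F$ moves by $O(\varepsilon)$ in total during contact steps, and the distance within a pair changes by $O(\varepsilon)$. Since the last instant at which $i$ and $x$ were not neighbors, $Y_i$ has moved by $O(\varepsilon)$. This proves (a).

By (a) and Lemma 1(c), at time $k_*$ the edges within $\mathcal G$ and within fragments are unchanged, and no robot of a fragment has three contacts. An interior fragment cannot reach $\partial B(A_F,2r)$, because every point of this circle is the center of a probe. The only remaining way to violate regularity is that in (b).

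If $k_*=\infty$, the summability above shows that all states converge. Bounded $Y_i$ then forces $f(w_i(\infty))=f(\bar w(\infty))$. The limits lie in the convex hull of the initial states, where $f$ is injective. This proves (c).

For (d), use $\ell^2$ norms over $k\ge k_1$. By (4),
$$\|Q_F\|_2\le C\big(H_F(k_1)+\|\omega_F\|_2+n^{-1/2}\big).$$
In (3), the other fragments contribute at most $\lambda^Cn^{-1/2}$ to $\|\omega_F\|_2$, by Lemma 2 and Young's inequality. The initial term and the earlier contacts of $F$ contribute $O(n^{-10})$. Only these terms are present at time $k_1$. The later contacts of $F$ contribute at most $C\lambda^{-1}\|Q_F\|_2$. Absorbing $C\lambda^{-1}\|\omega_F\|_2$ proves (d). $\square$

**Theorem 1.** *Let Assumption 1 hold, with $\lambda\le2\log n$ and $v_n\tau_n\le n^{-3}$. Suppose that*
$$\lambda-\log n+\log\log n\to b\in[-\infty,\infty].$$
*Then the probability that (1) synchronizes for every choice of initial states in $(0,1]\times[-\pi,\pi)$ tends to $\exp(-2\sqrt\pi e^{-b/2})$.*

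**Proof.** First let $b>-\infty$. A disc centered at depth $y\le r\lambda^{-0.9}$ from a side meets the square in area $\pi r^2/2+2ry+O(y^3/r)$. Integrating over $y$ shows that the expected number of border robots on each side is
$$(1+o(1))\frac{e^{-\lambda/2}}{2r}.\tag{5}$$
The total therefore tends to $\mu=2\sqrt\pi e^{-b/2}$.

In the $k$th factorial moment, tuples with mutual distances above $4r$ contribute $\mu^k+o(1)$. Two border robots are at least $r$ apart, so together they require an empty area of at least $(1+c)\pi r^2/2$. Each cluster of two or more nearby robots thus contributes a factor $O(r^{-1}\lambda^Ce^{-(1+c)\lambda/2})=o(1)$. Hence the number of border robots is asymptotically Poisson with mean $\mu$.

If there is no border robot, Lemma 3 gives synchronization for all initial states.

Conversely, w.h.p. the outward normal ray from every border robot stays at distance at least $r$ from all other robots. Indeed, this only requires an additional empty area $O(r^2\lambda^{-2.7})$. Give one such robot the velocity $f(w_i)=\frac12+\frac14e$, where $e$ is the outward normal, and give all others the state $(\frac12,0)$. That robot never meets another, so synchronization fails.

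The existence of a robot with an unobstructed ray is preserved when $r$ decreases. This gives the case $b=-\infty$. $\square$

### 2.3 Networks of bounded mean degree

Let $\lambda_c$ be the critical mean degree for percolation of the planar random geometric graph.

**Theorem 2.** *Let Assumption 1 hold, let $\lambda>\lambda_c$ be fixed, and let $v_n\tau_n\le(2n)^{-n-4}$. Then w.h.p., for every choice of initial states, the number of lost robots is $O(\sqrt n\log n)$.*

**Proof.** We first derive a bound of the type introduced by Chazelle (2011):
$$\sum_k\max_{(i,j)\in G(k)}|w_i(k)-w_j(k)|\le C(2n)^n.\tag{6}$$
Order one coordinate as $z_{(1)}\le\dots\le z_{(n)}$, and put $U=\sum_m(2n)^{-m}z_{(m)}$. Split the ranks into maximal intervals in which every cut is crossed by an edge. Averaging preserves the order of these intervals.

In an interval $[p,q]$, let $y_m=z_{(m)}-z_{(p)}$. For $p\le m<q$, at least $q-m+1$ of its robots have a neighbor of rank above $m$. So the new $z_{(m)}$ is at least $z_{(p)}+y_{m+1}/n$. The interval therefore increases $U$ by at least $\sum_{p<m\le q}(2n)^{-m}y_m\ge(2n)^{-n}y_q$. Since $U$ is bounded, (6) follows.

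Consequently all states converge. Also, the relative motion of two robots, summed over the steps at whose start they are neighbors, is $O(n^{-4})$. W.h.p. no initial distance is within $n^{-2}$ of $r$. Then all initial edges persist, and robots in different initial components stay more than $0.9r$ apart.

In the supercritical Poisson model, a $2ar\times ar$ rectangle has a long-way crossing with probability at least $1-e^{-ca}$ for large $a$ (Penrose, 2003, Chapter 10). Couple our points with a Poisson process of slightly lower intensity, and join crossings of overlapping rectangles with $a=C\log n$. W.h.p. this gives a circuit of $G(0)$ surrounding all points farther than $Cr\log n$ from the boundary.

A robot from another component cannot cross this circuit, since it would come within $0.6r$ of one of its vertices. So every surrounded robot stays at bounded distance from the circuit and has the same limit state. W.h.p. only $O(\sqrt n\log n)$ robots start in the remaining strip. $\square$

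## 3 Synchronization from Random Velocities

### 3.1 Problem Formulation

We now use the full initial distribution of Liu et al. (2016).

**Assumption 2.** Assumption 1 holds. The initial states are uniform in $(0,1]\times[-\pi,\pi)$, and are independent of each other and of the positions.

Throughout this section, $\lambda\le2\log n$, $\varepsilon\le n^{-3}$, and
$$\lambda-\log n+\tfrac53\log\log n-2\log\log\log n\to b\in(-\infty,\infty].\tag{7}$$
Put $\psi=\lambda^{-1/3}$. By (5), the expected number of border robots is $O(1/(\psi\log\lambda))$. Let $\mathbb P_i$ denote probability given that $i$ is a border robot. An event of $\mathbb P_i$-probability $o(\psi\log\lambda)$ therefore w.h.p. occurs for no border robot.

Let $w_\circ=(\frac12,0)$. By Chebyshev's inequality and Lemma 3(a), w.h.p. $\bar w=w_\circ+o_*$ up to time $k_*$.

Fix a border robot $i$ with initial state $(u,\theta)$. We may discard the event $|\theta|<1/\lambda$, and by reflection we take $\theta>0$. Define
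$$\zeta=w_i(0)-w_\circ,\qquad h(s)=f(w_\circ+s\zeta)-\tfrac12,\qquad \varphi(s)=\arg h(s)\in(0,\pi).$$
Thus $h(s)$ is the robot's velocity relative to the group when a fraction $s$ of its initial deviation remains. Because $f$ is nonlinear, a contact changes the direction of this velocity. The robot may therefore bounce off a neighbor and get another chance to escape.

For $0<s\le1$ we have
$$\begin{gathered}|h(s)|\asymp s|\zeta|,\qquad |h''|\le C\theta|\zeta|,\qquad 0\le\varphi'\le C\theta,\\ \varphi'\ge c\theta\ \text{ on }(0,\tfrac34],\qquad \varphi(1)-\varphi(0+)\le\pi-c.\end{gathered}\tag{8}$$
To check these, put $R=1+s(2u-1)$, $x=s\theta$ and $S=(\sin x)/x$. Then
$$4|h|^2=(R-1)^2+2R(1-\cos x),$$
$$4|h|^2\varphi'=\theta\big[(R-S)^2+S(1-S)+R(S-\cos x)\big].$$
Here $S-\cos x\asymp x^2$, and $R\ge\frac14$ for $s\le\frac34$. The last bound in (8) follows from $\varphi'\le C\theta$ and $\varphi(0+)\ge\arctan\theta$.

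An *encounter* is a maximal run of instants at which $i$ has a contact. Its *length* is the number of these instants, and it is a *bounce* if it ends. The periods without contact are *flights*. The *level* of a flight or encounter is the number of earlier contact instants of $i$.

Finally, divide the square into *tiles* of side $\asymp r\lambda^{-10}$, and divide these into *pixels* of side $\asymp1/n$. Put $M=\lfloor0.4\log_2\lambda\rfloor$.

### 3.2 Main Results

**Lemma 4.** *There is an event $\mathcal A$ with $\mathbb P(\mathcal A)\to1$ with the following properties. They concern each border robot $i$ up to time $k_*$, or until $Y_i$ leaves $B(X_i(0),3r)$ if that happens first.*

*(a) On $\mathcal A$, there are $O(\log\lambda)$ encounters, each with one partner. The path $Y_i$ is within $ro_*$ of a polygonal line with one segment per flight. The flight of level $l$ has direction $\varphi(s)$ with $s=2^{-l}+O(1/\lambda)$, and $s$ decreases from flight to flight.*

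*(b) On $\mathcal A$, if $\nu$ points from $i$ to its partner in a bounce, then $\arg\nu-\pi/2$ lies between the outgoing and incoming directions.*

*(c) Let $E$ be an event determined by the initial states, $X_i(0)$, and the pixels of the other robots. For all $l$ and all $m\le M$,*
$$\mathbb P_i\big(\mathcal A\cap E\cap\{\text{a bounce of level }l\text{ has length}>m\}\big)\le C2^{-m}\,\mathbb P_i(E).$$

**Proof.** Let $a$ solve the averaging equation with $a_i(0)=1$ and all other initial values zero. Applying Lemma 3(d) at time $k_0$ to $w-w_\circ-a\zeta$ gives
$$w_x=w_\circ+a_x\zeta+o_*\qquad\text{for }x\in W_{\{i\}}\cup\{i\}.$$
During a flight, $a_i=s$ is constant. After its first $k_0$ steps, the velocity of $i$ relative to any robot of $W_{\{i\}}$ is $\varepsilon(h(s)+o_*)$, again by Lemma 3(d).

Consider an encounter starting at time $k_1$ with partner $j$. Let $s=a_i(k_1)$, let $\nu$ be the unit vector from $i$ to $j$ at that time, and put $g=\nu\cdot h$. Call the encounter *clean* if:

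- $j$ is its only partner and has not met $i$ before;
- the preceding flight has length at least $r\lambda^{-21}$;
- $s\ge\lambda^{-11}$ and $g(s)\ge\frac12\lambda^{-10}|h(s)|$.

Call a bounce *short* if its length is at most $M$.

*Step 1: penetration during a clean encounter.* Lemma 3(d) gives $0\le a_j\le Cs/\lambda$ from time $k_1$ on. During the encounter $a_i(k+1)=\frac12(a_i(k)+a_j(k))$. Hence
$$a_i(k_1+m)=s_m+O(s/\lambda),\qquad s_m:=2^{-m}s.$$
Put $\Lambda=g(s)+s^2\theta|\zeta|$. By (8), $|g'|\le C\Lambda/s$ on $[0,s]$.

Define the penetration $p_m=\big(r-|X_i-X_j|(k_1+m)\big)/\varepsilon$. The relative displacement during the encounter is $O(\varepsilon)$. So, up to $o_*$, changes of $p_m$ are integrals of $\nu\cdot(f(w_i)-f(w_j))$. While the encounter lasts and $m\le M$, this gives
$$0<p_0\le g(s)+o_*,\qquad p_m-p_{m-1}=\frac1{s_m}\int_{s_m}^{2s_m}g+O(\Lambda/\lambda).\tag{9}$$

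We also claim that, for $m\le M$ and every $m'\ge m$ up to the length of the encounter,
$$|p_{m'}-p_m|\le C2^{-m}\Lambda.\tag{10}$$
Except during the last step, $w_i(t+1)=\frac12(w_i(t)+w_j(t))$ for real $t$. Put $\xi=w_i-w_j$, with orientation coordinate $\xi_\theta$. Since $f$ is linear in $u$,
$$f(w_i(t))-f(w_j(t))=2\big[f(w_i(t))-f(w_i(t+1))\big]+O(|\xi||\xi_\theta|).$$
The bracket telescopes, and its $\nu$-component contributes $O(2^{-m}\Lambda)$. So does the last step. By (4) and Lemma 3(d), the $\ell^2$ norms of $\xi$ and $\xi_\theta$ over the rest of the encounter are $O(s_m|\zeta|)$ and $O(s_m\theta)$. The Cauchy–Schwarz inequality now gives (10).

A bounce of length greater than $m$ therefore requires $0<p_m\le C2^{-m}\Lambda$. By (9), this confines $p_0$ to an interval $I_m$ of length $C2^{-m}\Lambda$, determined by $\zeta$, $s$ and $\nu$.

Suppose that $g(s)\le c_1s^2\theta|\zeta|$ for a small constant $c_1$. Then
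$$g(t)=\pm|h(t)|\sin\big(\varphi(s)-\varphi(t)\big)+O(c_1ts\theta|\zeta|)\qquad(0<t\le s).$$
By (8), the first term has constant sign, and its size is at least $cts\theta|\zeta|$ for $t\le s/2$. Thus (9) gives $|p_m|\ge c\Lambda$ for $2\le m\le M$. Consequently, for $m$ above a constant, a bounce of length greater than $m$ requires
$$p_0\in I_m\quad\text{and}\quad |I_m|\le C2^{-m}g(s).\tag{11}$$

*Step 2: clean short bounces.* If the length is $m\le M$, then $p_m<p_{m-1}$. By (9), the mean of $g$ over $[s_m,2s_m]$ is at most $C\Lambda/\lambda$. Since $g(t)\ge tg(s)/s-Cts\theta|\zeta|$, it follows that $\Lambda\le Cs^2\theta|\zeta|$. Cleanness then gives $s\ge c\lambda^{-10}$. So the new value $s'=s_m+O(s/\lambda)$ is at least $\lambda^{-11}$. In particular, successive clean short bounces reach only levels $O(\log\lambda)$.

Put $\beta=\arg\nu-\pi/2$, so that $g=|h|\sin(\varphi-\beta)$ with $0<\varphi(s)-\beta<\pi$. Suppose that $\varphi(s_m)>\beta-c_2s_m\theta$ for a small constant $c_2$. By (8), we would have $g\ge-Cc_2s_m^2\theta|\zeta|$ on $[s_m,2s_m]$ and $g\ge cs_m^2\theta|\zeta|$ on $[1.2s_m,1.3s_m]$. The mean of $g$ would then be at least $c4^{-M}\Lambda\gg\Lambda/\lambda$, a contradiction. Hence
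$$\varphi(s')<\beta<\varphi(s),\qquad g(t)\le-c\,ts_m\theta|\zeta|\quad(t\le s').$$
This is (b).

Since $|g(a_j)|\le C\Lambda/\lambda$, robot $i$ recedes from $j$ along $-\nu$ throughout the next flight, at rate at least $\varepsilon\lambda^{-C}$. A flight of length at least $r\lambda^{-21}$ opens a gap $r\lambda^{-C}$. Flights after further clean short bounces widen it, except during their first $k_0$ steps. Those steps and the encounters cause a total motion of only $ro_*$. So, as long as the bounces are clean and short, $i$ does not meet $j$ again.

*Step 3: the next encounter is clean.* Call a robot *loose* if no circle of radius $r$ around another robot passes within $\delta$ of its tile. With $\mathbb P_i$-probability $1-O(\lambda^{-8})$, all robots within $10r$ of $i$ are loose.

Fix a loose $j$, and condition on all initial data except the position of $j$ within its tile. This position is uniform and does not affect $G(0)$. Consider the *reference system* in which $i$ and $j$ ignore each other. It agrees with the true system until they first meet. The estimates of Lemma 3 used above apply to it, as they depend only on regularity.

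In the reference system, the states and the path $Z=X_i-X_j+X_j(0)$ do not depend on $X_j(0)$. Other fragments cannot interfere with $j$, because the flights considered below take at most $r\lambda^{20}/\varepsilon$ steps in total, too few for them to come near it.

Take the reference flights up to the first encounter that is not a clean short bounce, stopping as in the statement of the lemma. There are $O(\log\lambda)$ of them, and along each one $Z$ is within $ro_*$ of a segment. Associate with each segment the circles of radius $r$ around its endpoints and the two parallel lines at distance $r$. Call $j$ *critical* if $X_j(0)$ is within $r\lambda^{-20}$ of one of these curves. This has conditional probability $O(\lambda^{-10}\log\lambda)$. So w.h.p. no border robot has a critical $j$.

Now suppose that all previous encounters were clean short bounces. By Step 2, the next partner is new. As it is not critical, the required bounds on the flight length and on $g(s)$ hold. A second partner cannot be an old one, by Step 2. A second new partner would be critical, because in its reference system the flight ends where this encounter starts. Hence the encounter is clean.

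*Step 4: long bounces are unlikely.* Condition further on the pixel of $j$. Suppose that, for one noncritical position in this pixel, $j$ is the partner at level $l$ after clean short bounces. Then it is the partner at that level for every position in the pixel. The value of $s$ is the same throughout the pixel, and $\nu$ varies by $o_*$.

The circle $\partial B(Z(k),r)$ crosses the pixel in steps of size $(1+o(1))\varepsilon g(s)$. So there are at most $C/(n\varepsilon g(s))$ possible values of $k_1$. For each of them, the positions with $p_0\in I_m$ have area at most $C\varepsilon|I_m|/n$. By (11), a bounce of length greater than $m$ has conditional probability at most $C2^{-m}$.

The events that $j$ is the sole contact at the first contact instant of level $l$ are disjoint for different $j$. Summing over $j$ gives the bound in (c) for an encounter preceded by clean short bounces.

Take $m=M$ and sum over the $O(\log\lambda)$ levels. Outside the events already discarded, a bounce that is not short has $\mathbb P_i$-probability $O(\lambda^{-0.4}\log\lambda)=o(\psi\log\lambda)$. Let $\mathcal A$ be the event that none of these exceptions occurs. On $\mathcal A$, induction shows that all encounters are clean and all bounces are short. This proves (a)–(c). $\square$

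We next describe the exit available to a border robot. Use coordinates with origin $X_i(0)$, unit length $r$, and the outward normal as the $y$-axis. Write the positions of robots on the right and on the left as
$$(1+\sigma)(\pm\cos\chi,-\sin\chi).$$
Let $\Psi$ be the least $t\in[\psi,1]$ such that, on both sides, some robot has $0\le\chi\le t$ and $\sigma\le t^2$. Put $\Psi=1$ if there is none. Then $\Psi$ is independent of $\zeta$, and
$$\mathbb P_i(\Psi>t)\le2e^{-c\lambda t^3}\qquad(t\ge\psi).\tag{12}$$
We may thus include in $\mathcal A$ the condition $\Psi\le\lambda^{-0.31}$ for all border robots.

Every point with $|x|=10\Psi^2+2y^2$ and $|y|\le\frac14$ has squared distance at most
$$(1-9\Psi^2-2y^2)^2+2y^2+8\Psi^2\le1-\Psi^2$$
from one of these two robots. A robot in the probe centered at $(0,-1.1)$ blocks the segment joining these curves at $y=-\frac14$. By Lemma 3(a), until it reaches height $\frac14$, robot $i$ is confined to
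$$|x|<10\Psi^2+2y^2,\qquad y>-\tfrac14.\tag{13}$$

If the first flight reaches height $\Psi$, then $|dx/dy|\le13\Psi$ along it. Above height $20\Psi$, such a flight recedes from every robot of $\mathcal G$ that it could touch. So the first contact, if there is one, occurs below height $20\Psi$.

**Lemma 5.** *W.h.p. no border robot has a contact and then reaches height $\frac14$ by time $k_*$.*

**Proof.** Work on $\mathcal A$, and let $\phi_l$ be the signed angle between $h(2^{-l})$ and the outward normal. A robot as in the statement passes from height $20\Psi$ to height $21\Psi$ at levels $l\ge1$. By Lemma 4(a) and (8), its $x$-velocity along the polygonal line changes sign at most once. By (13), its total motion in the $x$-direction during this passage is $O(\Psi^2)$. Hence it has a flight of some level $l\ge1$ with
$$|\phi_l|\le C_0\Psi,\tag{14}$$
where $C_0$ is a constant. We show that this has $\mathbb P_i$-probability $o(\psi\log\lambda)$.

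For $s\le\frac12$, we have $\operatorname{Im}h(s)\asymp s\theta$. On the two vertical sides of the square, (14) therefore forces $\theta\le C\Psi$, which has probability $O(\psi)$. As $\theta>0$, only the top side remains. There (14) forces $|\zeta|\le C\theta$.

For $s\le\frac12$, the map $\zeta\mapsto h(s)/s$ is injective, has Jacobian at least $\frac14$, and has modulus at most $C|\zeta|$. Thus, for $l\ge1$ and small $t$,
$$\mathbb P_i(|\phi_l|\le t)\le Ct,\qquad \mathbb P_i(|\phi_l|\le t,\ \theta\le\eta)\le C\eta^2t.\tag{15}$$
Let $L=\lfloor\sqrt{\log\lambda}\rfloor$. The levels $l<2L$ contribute $O(L\psi)$. The levels with $2^{-l}\le\psi$ together contribute $O(\psi)$, because their angles differ by $O(\psi)$.

There remain $O(\log\lambda)$ levels. Fix one of them, and fix constants $J,\eta,m$. Put $E=\{|\phi_l|\le J\psi,\ \theta\ge\eta\}$, and suppose that $E$ holds and $C_0\Psi\le J\psi$. By (8), for $l'\le L$,
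$$c\eta2^{-l'}\le\varphi(2^{-l'})-\frac\pi2\le C2^{-l'}.\tag{16}$$
These flights go up and to the left, with tilt much larger than $\Psi$. By (13), up to $o_*$ they stay in the region $-12\Psi^2\le x\le0$, $0\le y\le\Psi$.

Take an integer $p\in[L/4,L/2]$. To fly at level $l$, the robot must bounce from a level at most $p$ to a level above $p$. If that bounce has length at most $m$, then by Lemma 4(b) and (16) its partner is on the left and satisfies
$$\frac2A\le2^p\chi\le\frac A2,$$
where $A=A(m,\eta)$ is a large constant.

Let $E_p$ be the event that, among the robots on the left, with each position replaced by the center of its pixel:

- some robot has $1/(2A)\le2^p\chi<1/A$ and $\sigma\le2^p/\lambda$;
- no robot has $1/A\le2^p\chi\le A$ and $\sigma\le2^{p+1}/\lambda$.

In this range of $\chi$, the distance from a point of the region above increases with both $\chi$ and $\sigma$. So on $E_p$, the robot in the first item would be closer to $i$ than the partner is, by at least $cr/\lambda$. This contradicts Lemma 3(a). On $E_p$, the bounce therefore has length greater than $m$.

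The expected numbers of robots in the two sets defining $E_p$ converge to positive constants depending only on $A$. These sets are disjoint for values of $p$ spaced more than $\log_2(2A^2)$ apart. By Poisson approximation, some $E_p$ occurs with probability $1-o(1)$, independently of $E$.

Partition according to the least such $p$. If the bounce starts at level $l'\le p$, its length exceeds $\max(m,p-l')$. By Lemma 4(c), the probability of flying at level $l$ under our conditions is at most
$$\Big(o(1)+C\sum_{q\ge0}2^{-\max(m,q)}\Big)\mathbb P_i(E)\le\big(o(1)+Cm2^{-m}\big)J\psi.$$

Sum over $l$, and use (12) and (15) for the excluded cases $\theta<\eta$ and $C_0\Psi>J\psi$. After division by $\psi\log\lambda$, the upper limit of the total probability is at most
$$C\big(Jm2^{-m}+J\eta^2+e^{-cJ^3}\big).$$
Let $m\to\infty$, then $\eta\to0$, then $J\to\infty$. $\square$

**Theorem 3.** *Let Assumption 2 hold, with $\lambda\le2\log n$ and $v_n\tau_n\le n^{-3}$. Suppose that*
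$$\lambda-\log n+\tfrac53\log\log n-2\log\log\log n\to b\in(-\infty,\infty].$$
*Then the number of lost robots converges in distribution to a Poisson variable with mean $\kappa e^{-b/2}$, where*
$$\kappa=6^{-2/3}\pi^{-1/6}\,\Gamma(4/3)\approx0.223.$$
*In particular, the probability of synchronization tends to $\exp(-\kappa e^{-b/2})$. W.h.p. every lost robot is a border robot on the rear side $\{0\}\times[0,1]$ and never meets another robot.*

**Proof.** Call a border robot *free* if $|\phi_0|\le\lambda^{-0.3}$ and no other robot starts within distance $r$ of its ray in direction $h(1)$. The actual direction of the first flight differs from that of $h(1)$ by $o_*$. The probability that a robot starts within $ro_*$ of the boundary of the region swept by the disc is also $o_*$. Hence w.h.p. a first flight reaches height $\frac14$ unobstructed exactly when the robot is free.

Free robots meet neither $\mathcal G$ nor the confined fragments. W.h.p. they do not meet each other either. Indeed, two border robots at distance at least $\lambda^{-3}$ can meet in straight flight only if their relative velocity lies in a sector of angle $O(r\lambda^3)$. Their velocities $V=f(w)$ are independent, with density $1/(2\pi|V|)$ on the unit disc, so this has probability $o_*$.

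Lemmas 3(b) and 5 now give $k_*=\infty$ w.h.p. Every robot that is not free has bounded $Y_i$. By Lemma 3(c), the lost robots are exactly the free ones. It remains to count them.

A disc centered on the boundary and leaving at angle $\phi$ to the normal sweeps an additional area
$$\tfrac12r^2\big(\tan|\phi|-|\phi|\big)$$
inside the square. For $|\phi|\le\lambda^{-0.3}$, an initial depth $y\le r\lambda^{-0.9}$ changes this by $O(ry\phi^2+y^3/r)=o(1/n)$. Given $\phi_0=\phi$ in this range, a border robot is therefore free with probability
$$(1+o(1))\exp\big(-\lambda|\phi|^3/(6\pi)\big).$$

On the three sides other than the rear one, the density of $\phi_0$ is bounded near $0$. There a border robot is free with probability $O(\psi)$, which is negligible. On the rear side the density is
$$\int_{\{t>0:\ |\frac12-te^{\mathrm i\phi}|\le1\}}\frac{t\,dt}{2\pi\,|\frac12-te^{\mathrm i\phi}|}=\frac1{2\pi}\log\frac1{|\phi|}+O(1).$$
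Combining this with (5), the expected number of free robots is
$$(1+o(1))\,\frac{e^{-\lambda/2}}{2r}\cdot\frac{\log\lambda}{6\pi}\cdot2\,\Gamma(4/3)\Big(\frac{6\pi}\lambda\Big)^{1/3}.$$
Since $1/r=\sqrt{\pi n/\lambda}$, condition (7) shows that this tends to $\kappa e^{-b/2}$.

The region that must be empty for a robot to be free lies within $2r$ of it. The factorial moment argument of Theorem 1 therefore applies and gives the Poisson limit. $\square$

**Remark 1.** Each correction to $\log n$ in (7) has a separate cause. Only boundary robots can leave, which gives $-\log\log n$. Their exit has angular width $\lambda^{-1/3}$, which gives a further $-\frac23\log\log n$. Nearly stationary robots all drift almost straight backward relative to the group, which gives $+2\log\log\log n$. This last term comes from the random initial speeds in the model of Liu et al. (2016).

**Remark 2.** For finite $b$, the expected number of initially isolated robots is of order $(\log n)^{5/3}(\log\log n)^{-2}$. Nevertheless, the entire group synchronizes with positive limiting probability.

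## 4 Concluding Remarks

For $v_n\tau_n\le n^{-3}$, we found two explicit transition windows below the connectivity threshold: one for synchronization from all initial velocities, and a lower one for random velocities. With a much shorter dwell time, a bounded mean degree above the percolation threshold already synchronizes almost all robots.

Several questions remain. Synchronization is not known to be monotone in the radius, so Theorem 3 does not settle failure for all smaller radii. We also do not know how far the dwell-time conditions can be relaxed, or whether new contacts can synchronize almost all robots when $\lambda<\lambda_c$.

## Appendix A. Proof of Lemma 1

The counting follows standard methods for random geometric graphs; see Penrose (2003) and Penrose and Yang (2025).

*The large component.* Divide the square into cells of side between $r/20$ and $r/10$, grouped into blocks of $N\times N$ cells. Call a cell *good* if it has at least half its expected number of robots. Any $N$ given cells are all bad with probability at most $e^{-cN\lambda}$. For a large constant $N$, w.h.p. every $3\times3$ array of blocks, truncated at the boundary if necessary, has fewer than $N$ bad cells.

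Each horizontal or vertical strip of three blocks then contains a full line of good cells. These lines form a connected net, whose robots belong to one component $\mathcal G$. An edge crossing a good cell has an endpoint adjacent to all robots of that cell. So every other component has diameter $O(r)$. Also, every robot of $\mathcal G$ is joined to the net by a path staying within distance $O(r)$. A shortest such path uses at most two robots per cell, and hence has $O(1)$ edges.

*Interior components.* Let $s$ be the longer side of the bounding box of a small component, and say that it is horizontal. The following disjoint regions contain no robot: the left half-disc of radius $r$ at its leftmost robot, the right half-disc at its rightmost robot, and the part of the disc at its topmost robot lying directly above the box. Their total area is at least $\pi r^2+cr\min(s,r)$.

These regions are determined by at most three robots. Summing over dyadic $s\le Cr$, the expected number of such components with at least $k\ge2$ robots is at most
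$$C\sum_sn(ns^2)^{k-1}(1+ns^2)^2e^{-\lambda-cnr\min(s,r)}=O(ne^{-\lambda}\lambda^{1-k}).$$
The final bound also holds for $k=1$.

*Components within $10r$ of a side.* Take the bottom side, extend the box down to it, and let $s$ again be the longer side of the box. If the width is at least $\min(s,r)/4$, use the upper halves of the two half-discs and the same third region. Otherwise use the part of the topmost robot's disc that lies in the square and outside the box. In both cases the empty area is at least $\pi r^2/2+cr\min(s,r)$. For $k\ge1$ the expected count is therefore at most
$$C\sum_sns(ns^2)^{k-1}(1+ns^2)^2e^{-\lambda/2-cnr\min(s,r)}=O(r^{-1}e^{-\lambda/2}\lambda^{1-k}).$$
Small components within $O(r)$ of a corner have an empty quarter-disc, so their expected number is $O(\lambda e^{-\lambda/4})=o(1)$.

By (2), $ne^{-\lambda}=O(\lambda^{5/3})$ and $r^{-1}e^{-\lambda/2}=O(\lambda^{1/3})$. In both sums, sizes above $r\lambda^{-0.9}$ contribute $o(1)$. This proves (a), except for the separation.

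Conditionally on the robots and the empty region used in these counts, the other robots are independent and uniform on the complement. Chernoff's bound, applied to a finite family of smaller discs, shows that some probe fails with probability at most $\lambda^Ce^{-c\lambda}$. This proves (b).

Every robot outside $F$ and within $\lambda^{19}r$ of $A_F$ has a probe within distance $0.6r$. It therefore has at least $c\lambda$ neighbors and belongs to $\mathcal G$. So distinct fragments have disjoint empty regions, and the bounds above multiply. The expected number of fragments within $\lambda^{-3}$ of another fragment or of a corner is then $O(\lambda^{10/3-6}+\lambda^{2/3-3})=o(1)$.

For (c), the bound on the number of robots in a disc follows from Chernoff's bound. The expected number of pairs at distance within $\delta$ of $r$ is $O(n^2r\delta)=o(1)$. A grid of mesh $\delta$ bounds the probability of a point near three circles by $C\delta^{-2}(nr\delta)^3=o(1)$. $\square$

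## Appendix B. Proof of Lemma 2

We use the method of Nash (1958). All norms are weighted by $d_x$. Put
$$\mathcal E(z)=\|z\|_2^2-\|Pz\|_2^2=\frac12\sum_{y,y'}\gamma_{yy'}(z_y-z_{y'})^2,\qquad \gamma_{yy'}=\sum_{x\in\mathcal N_y(0)\cap\mathcal N_{y'}(0)}\frac1{d_x}.$$
We have $\gamma_{yy'}\ge c/\lambda$ for neighbors, and $\gamma_{yy'}\ge c$ inside a clique of at least $c\lambda$ robots. In particular, suppose that two sets of $\asymp\lambda$ robots together form a clique. Then the squared difference of the means of $z$ over them is at most $C\lambda^{-2}$ times the part of $\mathcal E$ within that clique.

For each block $S$, choose a cell of the net in $S$, and let $z_S$ be the mean of $z$ on that cell. Let $\mathcal E_S$ be the part of $\mathcal E$ within distance $Cr$ of $S$. Chaining along the net, and along the short paths of Appendix A, gives
$$\lambda^2\sum_{S\sim S'}(z_S-z_{S'})^2\le C\mathcal E(z),\qquad \sum_{x\in S\cap\mathcal G}d_x(z_x-z_S)^2\le C\lambda^3\mathcal E_S.\tag{B.1}$$

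For blocks within $\lambda^{19}r/2$ of a fragment, the factor $\lambda^3$ can be removed. There, each $x$ forms a clique with a probe, and a bounded chain of probes links this probe to the chosen cell. Hence
$$(z_x-z_S)^2\le\frac C\lambda\sum_y\gamma_{xy}(z_x-z_y)^2+\frac C{\lambda^2}\mathcal E_S.$$
Multiplying by $d_x$ and summing over $x$ gives the improved bound.

Each block has total degree $\asymp\lambda^2$. Partition the blocks into rectangles with between $\ell$ and $2\ell$ blocks per side. The Poincaré inequality for a rectangular grid, combined with (B.1), yields
$$\|z\|_2^2\le C\ell^2\mathcal E(z)+\frac{C\|z\|_1^2}{\lambda^2\ell^2}.\tag{B.2}$$
This holds for $\lambda^{3/2}\le\ell\le c/r$. It holds for all $1\le\ell\le c/r$ if $z$ is supported within $\lambda^{18}r$ of a fragment.

Using the whole square as a single rectangle gives $\mathcal E(z)\ge cr^2\|z\|_2^2$ when $\bar z=0$. So all nontrivial eigenvalues of $P$ have modulus at most $e^{-cr^2}$. This proves the first assertion.

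For $x\in W_F$, put $z^t_y=P^t(x,y)/d_y$ and $m_t=\|z^t\|_2^2$. Then $\|z^t\|_1=1$, $m_1\le C/\lambda^2$ and $m_t-m_{t+1}=\mathcal E(z^t)$. Apply (B.2) with $\ell=\lfloor c\sqrt t\rfloor$, using the support condition when $t\le\lambda^{17}$. For $C\le t\le r^{-2}$ this gives
$$m_{t+1}\le\Big(1-\frac2t\Big)m_t+\frac C{\lambda^2t^2}.$$
By induction, $m_t\le C/(\lambda^2t)$ for $1\le t\le r^{-2}$. The Cauchy–Schwarz inequality and the eigenvalue bound now give, for all $F$ and $F'$,
$$K_{FF'}(t)\le\frac{Ce^{-cr^2t}}{\lambda^2t}\quad(t\ge1),\qquad K_{FF}(0)\le\frac C\lambda.\tag{B.3}$$
The cases $t\le3$ follow directly from the degree bounds. Since $\log(1/r)\le C\lambda$, summation gives the bound on $K_{FF}$.

For $F\ne F'$, we use the Carne–Varopoulos bound (Carne, 1985),
$$P^t(x,y)\le2\sqrt{d_y/d_x}\,\exp\big(-\operatorname{dist}(x,y)^2/(2t)\big).$$
The graph distance between $W_F$ and $W_{F'}$ is at least $\lambda^{-3}/(2r)$. Hence $K_{FF'}(t)\le1/D$ for $t\le r^{-2}\lambda^{-8}$. Using (B.3) for larger $t$ proves the remaining two bounds. $\square$
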